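# Optimal Objective-Diversity Trade-offs for Monotone Submodular Maximization with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We seek $r$ independent sets of a matroid that each approximately maximize a monotone submodular function and that have a large sum of pairwise Hamming distances. Do, Guo, Neumann and Neumann proved two objective-diversity trade-offs for this problem, and we improve both. For every $\alpha<1-1/e$, we raise their diversity ratio for $\alpha$-approximations from $1+\ln(1-\alpha)$ to at least $1-\alpha^2-\varepsilon$. Our curve is tight for every $r$. It is attained on uniform and partition matroids, and up to a factor $1-1/r$ on all matroids. When all but a given number of elements may occur in at most $l$ solutions, we determine the optimal objective ratio for all matroids. With three exempt elements it is $\min\{l/r,1-1/e\}$.

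## 1 Introduction

An optimization model rarely captures everything its user cares about, so several good solutions that differ substantially can be worth more than one optimum. The usual formalization fixes a quality threshold and maximizes the sum of pairwise distances among $r$ solutions that meet it.

There are parameterized algorithms for many problems of this kind [3], and an exact polynomial-time algorithm for diverse matroid bases [17]. General approximation frameworks reduce diversification to a weighted or budgeted version of the underlying problem [14, 15, 16]. For NP-hard problems they also relax the quality threshold. In fair division, round-robin greedy protocols have been used to build disjoint solutions for submodular objectives [1].

Diverse monotone submodular maximization was considered in [18] and analyzed under a matroid constraint by Do, Guo, Neumann and Neumann [9]. For a matroid of rank $K$, their two main trade-offs are the following.

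1. On a uniform matroid, their greedy algorithm with $b$ common elements returns $\alpha$-approximations for $\alpha=1-e^{-b/K}$. The diversity is at least $1+\ln(1-\alpha)$ times the unconstrained maximum.
2. On any matroid, their greedy algorithm with representation limits puts one element in all solutions and every other element in at most $l$. The objective ratio is $1/\min\{(r-1)/l+2,K\}$ and the diversity is at least $l(r-l)(K-1)$.

We know of no later improvement to either result.

**Our Contributions.** Write $c=1-1/e$. Let $\chi$ be the piecewise linear function on $[0,1]$ with breakpoints $\chi(j/r)=\frac{j(j-1)}{r(r-1)}$. It satisfies $\chi(\alpha)\le\alpha^2$.

- For every $\alpha<c$ we obtain diversity ratio $1-\chi(\alpha)-\varepsilon$ on a class that includes uniform and partition matroids, and $(1-1/r)(1-\chi(\alpha))-\varepsilon$ on all matroids (Theorem 1). The threshold $\alpha$ is not relaxed. Against the benchmark of [9], the curve $1-\chi(\alpha)$ is best possible. The ratio for uniform matroids rises from $0.307$ to $0.75$ at $\alpha=1/2$, and from $0$ to $0.6$ as $\alpha\to c$.
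- We prove an inapproximability bound against the true optimum of the problem. On partition matroids it meets our ratio as $\alpha\to c$ (Theorem 2).
- We determine the optimal objective ratio under representation limits, for every $r$, $l$ and number $b\ge1$ of common elements (Theorem 3). For $b=1$ we keep the diversity bound of [9] and replace $(r-1)/l+2$ by $\lceil r/l\rceil$. At $l=r/2$ this improves about $1/4$ to $1/2$. For $b\ge3$ the ratio is $\min\{l/r,c\}$.

Our algorithms are randomized and run in polynomial time for fixed $\varepsilon$, but they are much slower than those of [9]. They build on measured continuous greedy [5, 12] and on dependent rounding with partial enumeration [7]. The main new steps are a completion inequality over the matroid polytope (Lemma 6) and two ways of rounding $r$ solutions jointly (Lemmas 7 and 9).

## 2 Preliminaries

This section fixes notation and collects the tools that both algorithms use.

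### 2.1 Problem and Definitions

Let $M=(V,\mathcal I)$ be a loop-free matroid on $n$ elements, with rank function $\mathrm{rk}$ and rank $K$. Let $f$ be monotone submodular with $f(\emptyset)=0$. Both are given by oracles. We write $f(S\mid L)=f(S\cup L)-f(L)$ and assume $\mathrm{OPT}=\max_{A\in\mathcal I}f(A)>0$.

For a multiset $P=\{A_1,\dots,A_r\}$ with $r\ge2$, let $n_v$ count the members that contain $v$. The diversity of $P$ is
$$ss(P)=\sum_{i<j}|A_i\triangle A_j|=\sum_{v\in V}n_v(r-n_v).$$
The problem of [9] is
$$\max\{ss(P):P\in\mathcal I^r,\ f(A)\ge\alpha\,\mathrm{OPT}\text{ for all }A\in P\}.\tag{1}$$
Let $D$ be its optimal value at $\alpha=0$. This bounds the optimal value at every $\alpha$.

An algorithm is *efficient* if, for fixed $\varepsilon$, it takes time polynomial in $n$ and $r$ and succeeds with probability at least $2/3$. Irrational quantities are computed to polynomially many bits, and the slack in our estimates absorbs the error.

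The matroid polytope is $Q(M)=\{z\ge0:z(Z)\le\mathrm{rk}(Z)\text{ for all }Z\subseteq V\}$. For $z\in[0,1]^V$, the random set $R(z)$ contains each $v$ independently with probability $z_v$. The multilinear extension of a set function $h$ is $H(z)=\mathbb E\,h(R(z))$, and likewise $G$ is that of $g$. Expressions such as $1-e^{-z}$ are read coordinatewise.

**Definition 1.** A random set $S$ *dominates* $z$ if $\mathbb E\,h(S)\ge H(z)$ for every monotone submodular $h$.

**Definition 2.** The *chain weights* of an ordered set $X=\{v_1,v_2,\dots\}$ are $w(v_i)=f(v_i\mid\{v_1,\dots,v_{i-1}\})$, with $w=0$ outside $X$.

Monotonicity and submodularity give $0\le w(v)\le f(\{v\})$, $w(X)=f(X)$, and $w(A)\le f(A)$ for all $A$.

**Definition 3.** A matroid is *strongly base orderable* if any two bases $B,B'$ admit a bijection $\pi:B\to B'$ such that $(B\setminus X)\cup\pi(X)$ is a base for every $X\subseteq B$.

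Such a bijection fixes $B\cap B'$ pointwise, so the bijections pass to contractions. We set $\kappa=1$ if $M$ is strongly base orderable with bijections computable in polynomial time, and $\kappa=1-1/r$ otherwise. Uniform and partition matroids have $\kappa=1$, since elements can be matched within each block.

### 2.2 Some Useful Properties

We use the following known results.

- **(F1)** If $h$ is submodular, the second partial derivatives of $H$ are non-positive. Moreover, $H$ is concave along non-negative directions, linear along each $\mathbf e_v$, and convex along each $\mathbf e_u-\mathbf e_v$ [5].
- **(F2)** Given $z\in Q(M)$, one can sample in polynomial time an independent set $S$ with $\Pr[v\in S]=z_v$ and $\mathbb E\,h(S)\ge H(z)$ for every submodular $h$, monotone or not [7].
- **(F3)** Linear programs over $Q(M)$ are solvable in polynomial time. For $y\ge0$, every maximal vector of $\{z\in Q(M):z\le y\}$ has coordinate sum $\min_Z[\mathrm{rk}(Z)+y(V\setminus Z)]$. Every integer vector in $rQ(M)$ can be split into $r$ independent sets in polynomial time [19].
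- **(F4)** For $z\in Q(M)$, the vectors $y\in[0,1]^V$ with $\lfloor rz\rfloor+y\in rQ(M)$ form the polytope of a matroid $M_z$. This follows by contracting and restricting the integral polymatroid $rQ(M)$ [19].
- **(F5)** The greedy algorithm is a $1/2$-approximation for monotone submodular maximization over a matroid [13].
- **(F6)** Choosing $r$ members of an explicit list of sets to maximize $ss$ admits a polynomial-time approximation scheme [6].
- **(F7)** Suppose $k$ sets of a given set system cover all its points. For every $\delta>0$, it is NP-hard to find $k$ sets that cover more than a $c+\delta$ fraction [11].

Put $\psi(s)=s-\chi(s)$ and $\Psi(z)=\sum_v\psi(z_v)$. Since $\psi(j/r)=\frac{j(r-j)}{r(r-1)}$, we have
$$ss(P)=r(r-1)\,\Psi\big((n_v/r)_{v\in V}\big).\tag{2}$$

**Lemma 1.** *The function $\psi$ is concave, $1$-Lipschitz and symmetric about $1/2$, and $\psi(s)\le\frac r{r-1}s(1-s)$. The function $\chi$ is convex, non-decreasing and $2$-Lipschitz. The quotient $\chi(s)/s^2$ is non-decreasing, so $0\le\chi(s)\le s^2$.*

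*Proof.* The function $\psi$ interpolates the concave symmetric function $\frac r{r-1}s(1-s)$. On $[j/r,(j+1)/r]$ we have $\chi(s)=\frac{j(2rs-j-1)}{r(r-1)}$, with slope $\frac{2j}{r-1}\in[0,2]$. On this interval the derivative of $(2rs-j-1)/s^2$ is $2(j+1-rs)/s^3\ge0$. Finally, $\chi(0)=0$ and $\chi(1)=1$. ∎

**Lemma 2.** *We have $D=r(r-1)\max_{Q(M)}\Psi\ge Kr(r-1)/4$. For $L\in\mathcal I$,*
$$r(r-1)\max_{Q(M/L)}\Psi\ \ge\ D-|L|\,r(r-1).$$

*Proof.* By (2), $D\le r(r-1)\max\Psi$. Conversely, for $z\in Q(M)$ the function $y\mapsto\Psi((\lfloor rz\rfloor+y)/r)$ is affine on $Q(M_z)$. It is therefore at least $\Psi(z)$ at some vertex, and (F3) turns that vertex into a multiset.

Taking $\lfloor r/2\rfloor$ copies of a base and $\lceil r/2\rceil$ empty sets gives $D\ge K\lfloor r^2/4\rfloor\ge Kr(r-1)/4$. For the last claim, each independent set of $M$ becomes an independent set of $M/L$ after at most $|L|$ deletions. Each deletion changes $ss$ by at most $r-1$. ∎

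In particular, $D$ can be computed by linear programming. The next lemma is the usual partial enumeration of valuable elements.

**Lemma 3.** *For $\eta\in(0,1)$ one can list $(n+1)^{O(1/\eta)}$ pairs $(L,g)$, where $L\in\mathcal I$, $|L|\le1/\eta$, and $g$ is monotone submodular on $V\setminus L$ with $g(\emptyset)=0$, such that*
$$f(L'\cup S)\ge f(L')+g(S)\quad\text{for all }L'\subseteq L,\ S\subseteq V\setminus L.\tag{3}$$
*Let $\mathrm{OPT}_g$ be the maximum of $g$ over $M/L$. At least one pair is **good**, meaning that $f(L)+\mathrm{OPT}_g=\mathrm{OPT}$ and $g(\{v\})\le\eta\,\mathrm{OPT}$ for all $v$.*

*Proof.* For each $L$ there are at most $n+1$ sets of the form $W=\{v\notin L:f(v\mid L)\le\theta\}$. For each of them, list $g(S)=f(S\cap W\mid L)$. Monotonicity and submodularity give (3), and hence $f(L)+\mathrm{OPT}_g\le\mathrm{OPT}$.

Let $O$ be optimal and $\theta=\eta\,\mathrm{OPT}$. Starting from $L=\emptyset$, add elements of $O$ with marginal value above $\theta$ while any exist. Then $|L|\le1/\eta$ and $O\setminus L\subseteq W$, so this pair is good. ∎

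We need measured continuous greedy [12] in the following form, and include the proof for completeness.

**Lemma 4.** *Given a pair $(L,g)$ and $t\in(0,1]$, one can compute $x\in Q(M/L)$ in polynomial time. If the pair is good, then with probability at least $1/2$,*
$$G(1-e^{-tx})\ge(1-e^{-t})\,\mathrm{OPT}_g-\eta\,\mathrm{OPT}.$$

*Proof.* Let $\mu=\max_vg(\{v\})$ and $\Phi(y)=G(1-e^{-y})$. Then $\partial_v\Phi(y)=\mathbb E\,g(v\mid R(1-e^{-y}))\in[0,\mu]$, and all second partial derivatives lie in $[-\mu,0]$. A maximizer $O$ of $g$ over $M/L$ satisfies $\nabla\Phi(y)\cdot\mathbf 1_O\ge\mathrm{OPT}_g-\Phi(y)$.

Start at $y=0$ and take $n^2$ steps of length $s=t/n^2$. In each step, estimate all partial derivatives to within $\mu/(4n)$, find an independent set $B$ of maximum estimated weight, and add $s\mathbf 1_B$ to $y$. With polynomially many samples, all estimates are accurate with probability at least $1/2$.

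Each step then raises $\Phi$ by at least
$$s(\mathrm{OPT}_g-\Phi-\mu/2)-s^2n^2\mu/2\ \ge\ s(\mathrm{OPT}_g-\mu-\Phi).$$
So at the end $\Phi(y)\ge(1-e^{-t})\mathrm{OPT}_g-\mu$. Return $x=y/t$. ∎

**Lemma 5.** *Let $(L,g)$ be good, let $S$ dominate $z\in Q(M/L)$, and let $\gamma>0$. Then $\Pr[g(S)<G(z)-\gamma\,\mathrm{OPT}]\le\sqrt\eta/\gamma$.*

*Proof.* Let $m=G(z)$, which is at most $\mathrm{OPT}$ by (F2), and let $R=R(z)$. The Efron–Stein inequality and submodularity give
$$\operatorname{Var}g(R)\le\sum_v\mathbb E\big[(g(R)-g(R\setminus\{v\}))^2\big]\le\eta\,\mathrm{OPT}\cdot m.$$
Domination, applied to the monotone submodular function $\min\{g,m\}$, yields
$$\mathbb E(m-g(S))^+\le\mathbb E(m-g(R))^+\le\sqrt\eta\,\mathrm{OPT}.$$
Now apply Markov's inequality. ∎

## 3 Continuous Greedy Algorithms for Diverse Solutions

We give one algorithm for each trade-off of [9]. The first takes the threshold $\alpha$ as its parameter, and the second takes a representation limit.

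### 3.1 Continuous Greedy With a Diversifying Completion

An element shared by all solutions adds nothing to the diversity. Algorithm 1 therefore secures the objective value with a fractional point whose coordinates are at most about $\alpha$. It raises this point to make it as diverse as possible, and then rounds it to $r$ solutions.

> **Algorithm 1.** Input: $f$, $M$, $r$, $\varepsilon$ and $\alpha\in[0,c-\varepsilon]$.
> Set $\gamma=\varepsilon/14$, $\eta=\gamma^6/4$, $K_0=8/(\eta\gamma)$, $\alpha'=\alpha+2\gamma$ and $t=-\ln(1-\alpha')$.
>
> 1. If $K<K_0$, list $r$ copies of every $\alpha$-approximation and return the output of (F6) with accuracy $\varepsilon$.
> 2. For each pair $(L,g)$ of Lemma 3, produce $\lceil8/\gamma\rceil$ candidates by independent trials:
>    - Compute $x$ by Lemma 4 and put $a=1-e^{-tx}$.
>    - Maximize $\Psi(z)$ subject to $z\in Q(M/L)$ and $z\ge a$.
>    - Round $z$ to $S_1,\dots,S_r$ by Lemma 7, and form the sets $L\cup S_i$.
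>    - Replace the $\lfloor\gamma r\rfloor$ sets of least $f$-value by copies of the best one.
> 3. Among the candidates with $ss\ge(\kappa(1-\chi(\alpha))-\varepsilon)D$, return one whose least $f$-value is largest.

The central step bounds the diversity lost to the constraint $z\ge a$. The next two lemmas allow loops, since we apply them to $M/L$.

**Lemma 6.** *Let $\alpha\in(0,1]$ and $x,u\in Q(M)$. Suppose $0\le a_v\le\min\{\alpha,x_v\}$ and $a_v^2\le\alpha^2x_v$ for all $v$. Then some $z\in Q(M)$ satisfies $z\ge a$ and $\Psi(z)\ge(1-\chi(\alpha))\Psi(u)$.*

*Proof.* Let $\tau=\chi(\alpha)$ and $U=\{v:a_v>u_v\}$. For $v\in U$ put $\Delta_v=\psi(u_v)-\psi(a_v)$. We first show
$$\Delta_v\le\tau\psi(u_v),\tag{4}$$
$$\Delta_v+(a_v-u_v)\le\tau\psi(u_v)+\tau(x_v-u_v).\tag{5}$$

If $a_v\le1/2$, then $\Delta_v\le0$ and (4) holds. Otherwise concavity gives
$$\psi(a_v)\ge2(1-a_v)\psi(1/2)\ge2(1-\alpha)\psi(u_v).$$
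Since $1-\tau=1-\alpha+\psi(1-\alpha)\le2(1-\alpha)$, (4) follows again.

Inequality (5) can be rewritten as $\chi(a_v)-\chi(u_v)\le\tau x_v-\tau\chi(u_v)$. This holds because $\tau\le1$ and, by Lemma 1, $\chi(a_v)\le\tau a_v^2/\alpha^2\le\tau x_v$.

We now construct $z$. For $v\notin U$ let $\sigma_v=\psi(u_v)/u_v\in[0,1]$, with $\sigma_v=0$ if $u_v=0$. Start from $z=a$, which is in $Q(M)$ because $a\le x$. Visit the elements outside $U$ in non-increasing order of $\sigma_v$, and raise each $z_v$ as far as $z_v\le u_v$ and $z\in Q(M)$ allow. For $v\notin U$ let $d_v=u_v-z_v\ge0$. Concavity gives $\psi(z_v)\ge\sigma_vz_v$, so
$$\Psi(u)-\Psi(z)\le\sum_{v\in U}\Delta_v+\sum_{v\notin U}\sigma_vd_v.\tag{6}$$

Fix a prefix $T$ of the visiting order. Let $y$ agree with $u$ on $T$ and with $a$ elsewhere. Just after $T$ has been visited, the current vector is maximal in $Q(M)$ below $y$. By (F3), $d(T)=y(Z)-\mathrm{rk}(Z)$ for some set $Z$. Put $U'=U\cap Z$.

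We compare $\mathrm{rk}(Z)$ with both $u$ and $x$. From $\mathrm{rk}(Z)\ge u(Z)$ and $y\le u$ outside $U$, we get
$$d(T)\le(a-u)(U').$$
From $\mathrm{rk}(Z)\ge x(Z)$ and $y\le x$ outside $T$, we get
$$d(T)+(x-a)(U')\le u(T).$$
The first bound provides $\xi\in[0,1]$ with $\xi\,(a-u)(U')=d(T)$. The second then gives
$$\xi\,(x-u)(U')=d(T)+\xi\,(x-a)(U')\le u(T).$$

For $v\in U'$, take $1-\xi$ times (4) plus $\xi$ times (5). For $v\in U\setminus U'$, take (4). Summing these inequalities yields
$$\sum_{v\in U}\Delta_v+d(T)\le\tau\sum_{v\in U}\psi(u_v)+\tau\,u(T).$$
Apply this to $T=\{v\notin U:\sigma_v>s\}$ and integrate over $s\in[0,1]$. The left side becomes the right side of (6), and the right side becomes $\tau\Psi(u)$. ∎

We turn to rounding. The factor $1-1/r$ below also appears in [16]. The case $\kappa=1$ uses base-ordering swaps, familiar from fair division [10], scheduled like a shuffle by lazy transpositions [2].

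**Lemma 7.** *Given $z\in Q(M)$, one can sample in polynomial time $S_1,\dots,S_r\in\mathcal I$, each dominating $z$, whose expected diversity is at least $\kappa\,r(r-1)\Psi(z)$.*

*Proof.* For a general matroid, take $r$ independent samples from (F2). The expected diversity is $r(r-1)\sum_vz_v(1-z_v)$, and Lemma 1 gives the claim.

Now let $\kappa=1$. Apply (F2) in $M_z$ to the point $y=rz-\lfloor rz\rfloor$, obtaining a set $Y$, and put $\nu=\lfloor rz\rfloor+\mathbf 1_Y$. By affinity, $\mathbb E\,\Psi(\nu/r)=\Psi(z)$. Let $h$ be submodular. On subsets of the support of $y$, the function $Y\mapsto H((\lfloor rz\rfloor+\mathbf 1_Y)/r)$ is submodular by (F1), and its multilinear extension at $y$ equals $H(z)$. Hence $\mathbb E\,H(\nu/r)\ge H(z)$.

Split $\nu$ into $S_1,\dots,S_r$ by (F3). It remains to rearrange these sets, keeping $\nu$ fixed, so that each dominates $\nu/r$.

To *mix* $S_j$ and $S_k$ at rate $\theta$, extend them to bases $B$ and $B'$, and take $\pi$ from Definition 3. For $v\in B$ let
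$$\delta_v=[\pi(v)\in S_k]\,\mathbf e_{\pi(v)}-[v\in S_j]\,\mathbf e_v.$$
Let $X$ contain each $v\in B$ independently with probability $\theta$. Add $\sum_{v\in X}\delta_v$ to $\mathbf 1_{S_j}$ and subtract it from $\mathbf 1_{S_k}$. This preserves $\nu$. The new sets are independent, since they lie in the bases $(B\setminus X)\cup\pi(X)$ and $X\cup\pi(B\setminus X)$.

In expectation, mixing transforms $(\mathbf 1_{S_1},\dots,\mathbf 1_{S_r})$ by the matrix $\Theta=(1-\theta)I+\theta\Pi$, where $\Pi$ transposes $j$ and $k$. Write $S_i'$ for the new sets, and let $\omega$ be a probability row vector. By (F1), $H$ is convex along every $\delta_v$. Jensen's inequality, applied to one $v$ at a time, gives
$$\mathbb E\,H\Big(\sum_i\omega_i\mathbf 1_{S_i'}\Big)\ge H\Big(\sum_i(\omega\Theta)_i\mathbf 1_{S_i}\Big).$$
By backward induction, the same inequality holds for any fixed sequence of mixings, with $\Theta$ the product of their matrices.

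For $k=2,\dots,r$, and within that for $j=1,\dots,k-1$, mix $S_j$ and $S_k$ at rate $1/(k-j+1)$. To find the product matrix, apply the steps to a real vector. Suppose that before round $k$ its first $k-1$ entries equal $m$ and its $k$-th entry is $m+m'$. Each step of round $k$ moves $m'/k$ from entry $k$ to entry $j$, so the first $k$ entries end up equal. Thus every entry of the product matrix is $1/r$. Taking $\omega$ to be a unit vector shows that each final set dominates $\nu/r$. ∎

**Theorem 1.** *Let $\varepsilon>0$ and $\alpha\in[0,c-\varepsilon]$. Algorithm 1 is efficient, returns $r$ $\alpha$-approximations, and approximates problem (1) within*
$$\kappa(1-\chi(\alpha))-\varepsilon\ \ge\ \kappa(1-\alpha^2)-\varepsilon.$$
*If $K\ge K_0$, this ratio holds against $D$. Moreover, the curve $1-\chi(\alpha)$ is tight: for all $r$, $K$ and $\alpha\in[0,1]$, there is a linear objective on a uniform matroid for which every feasible $P$ has $ss(P)\le(1-\chi(\alpha))D$.*

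*Proof.* If $K<K_0$, there are polynomially many independent sets, and step 1 has ratio $1-\varepsilon$. Otherwise, consider a trial with a good pair in which Lemma 4 succeeds.

We have $t\le1$, so $a_v\le\min\{\alpha',x_v\}$. The function $(1-e^{-s})^2/s$ is non-decreasing on $(0,1]$, because $e^s-1\le2s$ there. Comparing $s=tx_v$ with $s=t$ gives $a_v^2\le\alpha'^2x_v$. By Lemmas 2, 6 and 7, the expected diversity before replacement is at least
$$\kappa(1-\chi(\alpha'))D-r(r-1)/\eta\ \ge\ \big(\kappa(1-\chi(\alpha))-5\gamma\big)D.$$
Here we used $\chi(\alpha')\le\chi(\alpha)+4\gamma$ and $K\ge K_0$. The diversity always lies in $[0,D]$. So with probability at least $\gamma$, it is no more than $\gamma D$ below its mean.

Call $S_i$ *bad* if $g(S_i)<G(z)-\gamma\,\mathrm{OPT}$. If $S_i$ is not bad, then (3), Lemma 4 and $z\ge a$ give
$$f(L\cup S_i)\ge f(L)+\alpha'\,\mathrm{OPT}_g-(\eta+\gamma)\mathrm{OPT}\ge\alpha\,\mathrm{OPT}.$$
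By Lemma 5, each set is bad with probability at most $\gamma^2/2$. So more than $\gamma r$ sets are bad with probability at most $\gamma/2$.

Hence, with probability at least $\gamma/2$, the diversity bound holds and the replacement leaves only $\alpha$-approximations. The replacement costs at most $\gamma r\cdot2K(r-1)\le8\gamma D$ in diversity. The total loss is $14\gamma D=\varepsilon D$, so the candidate passes step 3.

Each trial with the good pair thus succeeds with probability at least $\gamma/4$, and some trial succeeds with probability at least $1-e^{-2}$. In that case the returned candidate is also feasible, since its least value is no smaller.

For tightness, take the uniform matroid of rank $K$ on $rK$ elements, so that $D=r(r-1)K$. Let $f(A)=|A\cap O|$, where $|O|=K$. For any $P$ and $z_v=n_v/r$, convexity of $\chi$ gives
$$\Psi(z)=z(V)-\sum_v\chi(z_v)\le K\big(1-\chi(z(O)/K)\big).\tag{7}$$
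Feasibility forces $z(O)\ge\alpha K$, and the claim follows from (2). ∎

This tightness is relative to $D$. Relative to the optimal value of (1), there is a computational obstruction.

**Theorem 2.** *Fix $r\ge2$, $\alpha\in(0,c)$ and $\varepsilon>0$, and let $\alpha^*=\frac{\alpha}{e(1-\alpha)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm approximates problem (1) within $1-\chi(\alpha^*)+\varepsilon$, even on partition matroids with two blocks.*

*Proof.* Take an instance of (F7) with $\delta=\varepsilon/6$. Let $V_0$ be its family of sets, and let $f_0$ give the fraction of points covered. Put $m=\lceil k/\delta\rceil$. Add a block $V_1$ of $rm$ new elements, and fix $O\subseteq V_1$ of size $m$. The blocks $V_0$ and $V_1$ have capacities $k$ and $m$, and
$$f(A)=\alpha f_0(A\cap V_0)+(1-\alpha)|A\cap O|/m.$$
Then $\mathrm{OPT}=1$. Joining a full cover to each of $r$ disjoint $m$-subsets of $V_1$ gives a feasible multiset of diversity $r(r-1)m$.

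Suppose $P$ is feasible and $f_0(A\cap V_0)\le c+\delta$ for all $A\in P$. Since $\alpha/(1-\alpha)<2$, every $A\in P$ has $|A\cap O|/m\ge\alpha^*-2\delta$. The block $V_0$ contributes at most $k$ to $\Psi$. Applying (7) to $V_1$ gives
$$\frac{ss(P)}{r(r-1)}\le k+m(1-\chi(\alpha^*)+4\delta)\le m(1-\chi(\alpha^*)+5\delta).$$
An algorithm with the stated ratio must therefore find $k$ sets covering more than a $c+\delta$ fraction, contrary to (F7). ∎

As $\alpha\to c$ we have $\alpha^*\to c$. So on partition matroids, the best approximation ratio for (1) tends to exactly $1-\chi(c)$. For large $r$ this approaches $2/e-1/e^2\approx0.6004$.

For general matroids, the factor $1-1/r$ can be traded for a loss in the threshold. This uses a theorem of Bérczi, Liu, Reis and Tarnawski [4]. If the ground set of a non-negatively weighted matroid splits into $r$ bases, then one can find in polynomial time such a split in which any two bases differ in weight by at most the largest element weight.

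**Proposition 1.** *Let $M$ be any matroid, $X\in\mathcal I$, $\lambda\in(0,1)$ and $k=\lceil2/(1-\lambda)\rceil$. One can compute in polynomial time $r$ independent sets, each of value at least $\lambda f(X)$, with diversity at least $(1-\chi(\lambda))D-(k+1)r(r-1)$.*

*Proof.* Let $w$ be chain weights of $X$. Let $L$ consist of the $k$ heaviest elements of $X$, or all of $X$ if $|X|\le k$. Every weight outside $L$ is at most $w_0=(1-\lambda)w(L)/2$.

Apply Lemmas 2 and 6 in $M/L$, with $x=\mathbf 1_{X\setminus L}$ and $a=\lambda x$. This gives $z\ge a$ with $r(r-1)\Psi(z)\ge(1-\chi(\lambda))D-kr(r-1)$. Maximize the affine function $\Psi((\lfloor rz\rfloor+y)/r)$ over $y\in Q((M/L)_z)$, subject to $w\cdot(\lfloor rz\rfloor+y)\ge r\,w\cdot z$. An optimal vertex lies on a face of the matroid polytope of dimension at most one, so it has at most two fractional coordinates. Rounding them down costs at most $2w_0$ in total weight and $2(r-1)\le r(r-1)$ in diversity.

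Split the resulting integer vector by (F3), treating repeated elements as parallel copies. Pad the sets to bases with weightless copies, rebalance them by [4], and delete the padding. Each set now has weight at least $\lambda w(X\setminus L)-2w_0$. Adding $L$ raises this to at least $\lambda w(X)=\lambda f(X)$. ∎

With $X$ optimal, this shows that for $\alpha<1$ the curve $1-\chi(\alpha)$ is attainable in every matroid, up to an error $O(1/((1-\alpha)K))$. With $X$ computed as in [5], it gives the efficient ratio $1-\chi(\alpha/c)-\varepsilon$ for large rank. That improves on Theorem 1 for general matroids when $r$ and $\alpha$ are small.

### 3.2 Continuous Greedy With Representation Limits

Let $b\ge1$, $1\le l<r$ and $p=l/r$. Call $P$ *$(b,l)$-limited* if some set $C$ of at most $b$ elements lies in all its members, and $n_v\le l$ for all $v\notin C$. The second algorithm of [9] returns $(1,l)$-limited multisets. Define
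$$\rho_b(p)=\inf_{j\in\mathbb Z_{\ge0}}\frac{b+\lfloor jp\rfloor}{b+j}.$$

Let $m=\lceil1/p\rceil$. Then $1+\lfloor jp\rfloor\ge1+\lfloor j/m\rfloor\ge(j+1)/m$, with equality at $j=m-1$. Also, $\rho_b$ is non-decreasing in $b$, and $b+\lfloor jp\rfloor\ge b-1+jp$. Together with the limit $j\to\infty$, these facts give
$$\rho_1(p)=\frac1{\lceil r/l\rceil},\qquad\max\Big\{\frac p2,\ \min\Big\{p,1-\frac1b\Big\}\Big\}\le\rho_b(p)\le p.\tag{8}$$

Algorithm 2 deals out the few valuable elements in round-robin order. The solutions then compete at random for the remaining elements.

> **Algorithm 2.** Input: $f$, $M$, $r$, $l$, $b$ and $\varepsilon\in(0,1)$.
> Set $\delta=\varepsilon/5$, $T=\lceil\log_2(1/\delta)\rceil$, $p_0=\delta^2/T$, $\gamma=\varepsilon p_0/8$ and $\eta=\gamma^4/36$.
>
> 1. If $p\le p_0$, build $P$ by Lemma 10 and go to step 4.
> 2. Put $d=\max\{1,\lfloor\gamma r\rfloor\}$, $r'=\lceil r/d\rceil$ and $l'=\lfloor l/d\rfloor$. For each pair $(L,g)$ of Lemma 3, produce four candidates by independent trials:
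>    - Deal $L$, with its chain weights, into $L_1,\dots,L_r$ by Lemma 8.
>    - Compute $x$ by Lemma 4 with $t=1$. Round it by Lemma 9 with parameters $r',l'$.
>    - Copy each rounded set $d$ times, and keep $r$ of the copies as $S_1,\dots,S_r$. The candidate consists of the sets $L_i\cup S_i$.
> 3. Let $P$ be a candidate whose least $f$-value is largest.
> 4. While some $v$ with $n_v<l$ can be added to a member of $P$ without losing independence, add it. Return $P$.

To *deal* a weighted set $L$ with $b\ge0$ common elements, sort it by non-increasing weight and give the first $b$ elements to all $r$ sets. Then hand out $l$ consecutive copies of each further element, visiting the sets cyclically.

**Lemma 8.** *Let $1\le l\le r$ and $w\ge0$. Each dealt set has weight at least $\rho_b(l/r)\,w(L)$ if $b\ge1$, and at least $(l/r)w(L)-\max_vw(v)$ if $b=0$.*

*Proof.* Let $w_1\ge w_2\ge\cdots$ be the weights, followed by a zero. A set that receives $N_i$ of the first $i$ elements has weight $\sum_i(w_i-w_{i+1})N_i$. We have $N_i=i$ for $i\le b$, and $N_{b+j}\ge b+\lfloor jl/r\rfloor$. So $N_i\ge\rho_b(l/r)\,i$ if $b\ge1$, and $N_i\ge il/r-1$ if $b=0$. ∎

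The next lemma is a form of contention resolution [8]. The rounded sets only need to dominate a multiple of $1-e^{-x}$, which is smaller than $x$. This slack pays for the conflicts.

**Lemma 9.** *Let $M$ be a matroid, possibly with loops. Let $x\in Q(M)$, $1\le l<r$ and $\lambda=\min\{1,l/(rc)\}$. One can sample in polynomial time $S_1,\dots,S_r\in\mathcal I$ such that each element lies in at most $l$ of them and each $S_i$ dominates $\lambda(1-e^{-x})$.*

*Proof.* Draw $X_1,\dots,X_r$ independently from $x$ by (F2). For each $v$, choose an independent uniformly random order of the indices, and keep $v$ only in the first $l$ sets that contain it. Call the results $S_1,\dots,S_r$.

Fix indices $i,j$ and a monotone submodular $h$. Condition on the orders and on all $X_k$ with $k\ne j$. Then there are fixed sets $U,U'$ such that $S_i=X_j\cap U$ if $j=i$, and $S_i=U\cup(U'\setminus X_j)$ otherwise. In both cases $h(S_i)$ is a submodular function of $X_j$. By (F2), replacing $X_j$ with a fresh copy of $R(x)$ does not increase $\mathbb E\,h(S_i)$.

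Make this replacement for each $j$ in turn. The elements then enter $S_i$ independently. By symmetry, $v$ enters with probability $q(x_v)$, where
$$q(s)=\frac1r\,\mathbb E\min\{\mathrm{Bin}(r,s),l\}.$$
It remains to show that $q(s)\ge\lambda(1-e^{-s})$ on $[0,1]$.

We have $q'(s)=\Pr[\mathrm{Bin}(r-1,s)\le l-1]$. This is the survival function of the Beta distribution with density proportional to $s^{l-1}(1-s)^{r-l-1}$. That density is log-concave, so $q'$ is log-concave too. Thus $\ln q'(s)+s-\ln\lambda$ is concave on $[0,1)$, and it is non-negative at $0$. It has the same sign as the derivative of $q(s)-\lambda(1-e^{-s})$.

This difference therefore first rises and then falls, so its minimum is at an endpoint. Its values there are $0$ and $l/r-\lambda c\ge0$. ∎

When $p$ is very small, an additive error of $\gamma\,\mathrm{OPT}$ is too large. A deterministic construction covers that range.

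**Lemma 10.** *If $p\le p_0$, one can compute in polynomial time a $(1,l)$-limited $P\in\mathcal I^r$ whose members all have value at least $(1-\varepsilon)p\,\mathrm{OPT}$.*

*Proof.* Let $v^*$ be a best singleton and $U_0=\{v^*\}$. For $j=1,\dots,T$, run the greedy algorithm for $f(\cdot\mid U_{j-1})$ in $M/v^*$, restricted to $V\setminus U_{j-1}$. Call its output $B_j$, and put $U_j=U_{j-1}\cup B_j$. Let $w$ be chain weights of $U_T$ with $v^*$ first, and let $W=\sum_jw(B_j)$. If $W=0$, return $r$ copies of $\{v^*\}$.

Otherwise discard every $B_j$ with $w(B_j)<\delta W/T$. The remaining ones have total weight $W'\ge(1-\delta)W$. For each of them put $r_j=\lceil r\,w(B_j)/W'\rceil$. Since $r\,w(B_j)/W'\ge r\delta/T\ge l/\delta$, we have
$$l\le r_j\le(1+\delta)\,r\,w(B_j)/W',\qquad\sum_jr_j\ge r.$$
Deal $B_j$ among $r_j$ sets with limit $l$ and no common elements. Add $v^*$ to every set, and keep $r$ sets in total. They are independent and $(1,l)$-limited. As $v^*$ has the largest weight, Lemma 8 shows that each has value at least
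$$l\,w(B_j)/r_j\ge(1-\delta)^2pW.$$

If $f(\{v^*\})\ge p\,\mathrm{OPT}$, the lemma holds because all sets contain $v^*$. Suppose not. Deleting at most one element from an optimum gives an independent set $O'$ of $M/v^*$ with $f(O')\ge(1-p)\mathrm{OPT}$. By (F5),
$$f(O')-f(U_j)\le\tfrac12\big(f(O')-f(U_{j-1})\big),$$
so $f(U_T)\ge(1-\delta)f(O')$. As $p\le\delta$, we get $W=f(U_T)-f(\{v^*\})\ge(1-3\delta)\mathrm{OPT}$. Finally, $(1-\delta)^2(1-3\delta)\ge1-\varepsilon$. ∎

**Theorem 3.** *For every matroid, $b\ge1$, $1\le l<r$ and $\varepsilon\in(0,1)$, Algorithm 2 is efficient and returns a $(b,l)$-limited $P\in\mathcal I^r$ with*
$$\min_{A\in P}f(A)\ge(1-\varepsilon)\,\beta\,\mathrm{OPT}\qquad\text{and}\qquad ss(P)\ge l(r-l)(K-b),$$
*where $\beta=\min\{c,\rho_b(l/r)\}$. In particular, $\beta=1/\lceil r/l\rceil$ for $b=1$, and $\beta=\min\{l/r,c\}$ for $b\ge3$.*

*Moreover, $\beta$ is tight for all $b$, $l$ and $r$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm with $(b,l)$-limited outputs guarantees a larger objective ratio, even on uniform matroids.*

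*Proof.* The stated values of $\beta$ follow from (8), as does $p/2\le\beta\le p$. If $p\le p_0$, Lemma 10 gives the objective bound.

Let $p>p_0$. Then $\gamma r/2\le d\le l$ and $d-1\le\gamma r$. Hence $1\le l'<r'\le3/\gamma$, and
$$\frac{l'}{r'}\ge\frac{l-d+1}{r+d-1}\ge\frac{p-\gamma}{1+\gamma}\ge p-2\gamma.$$
Every candidate consists of independent sets, and it is $(b,l)$-limited because $dl'\le l$.

Consider a trial with a good pair in which Lemma 4 succeeds. Each of the $r'$ rounded sets dominates $z=\lambda(1-e^{-x})\in Q(M/L)$, where $\lambda=\min\{1,l'/(r'c)\}$. By (F1) and Lemma 4,
$$G(z)\ge\lambda\,G(1-e^{-x})\ge\min\{c,l'/r'\}\,\mathrm{OPT}_g-\eta\,\mathrm{OPT}\ge\beta\,\mathrm{OPT}_g-3\gamma\,\mathrm{OPT}.$$
By Lemma 5, all rounded sets have $g$-value at least $G(z)-\gamma\,\mathrm{OPT}$, except with probability at most $r'\sqrt\eta/\gamma\le1/2$. When they do, (3) and Lemma 8 give
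$$f(L_i\cup S_i)\ge\beta f(L)+\beta\,\mathrm{OPT}_g-4\gamma\,\mathrm{OPT}\ge(1-\varepsilon)\beta\,\mathrm{OPT},$$
because $4\gamma=\varepsilon p_0/2\le\varepsilon\beta$. One of the four trials succeeds with probability at least $1-(3/4)^4>2/3$. Step 4 preserves the limits and does not lower any value.

For the diversity, let $C$ be the set of common elements, and let $Z=\{v\notin C:n_v=l\}$ at termination. Every $A\in P$ spans $V\setminus Z$, so $A\cup Z$ has rank $K$. Hence $|A\setminus(C\cup Z)|\ge K-b-|Z|$, and
$$\sum_{v\notin C}n_v\ge l|Z|+r\max\{0,K-b-|Z|\}\ge l(K-b).$$
Since $r-n_v\ge r-l$ outside $C$, the bound on $ss(P)$ follows.

For tightness, (F7) excludes any ratio above $c$. Next, take $f(A)=|A|$ on $b+j$ elements, with all subsets independent. A $(b,l)$-limited multiset has total size at most $br+jl$, so one of its members has value at most $b+\lfloor jl/r\rfloor$. This holds for every $j$, which excludes any ratio above $\rho_b(l/r)$ regardless of running time. ∎

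The bound of [9] also has the term $1/K$, which matters for small rank. It can be kept by running their algorithm as well and returning the output with the larger least value.

## 4 Conclusion

We determined the optimal objective ratio under representation limits for all matroids. We also identified $1-\chi(\alpha)$ as the tight trade-off between threshold and diversity. For $\alpha<1-1/e$ it is attained efficiently on uniform and partition matroids for every $r$, and on all matroids as $r$ grows.

Two questions remain open. One is whether the factor $1-1/r$ in Theorem 1 can be removed for general matroids. The other is the exact approximability of problem (1) when $\alpha$ is bounded away from $1-1/e$, where Theorems 1 and 2 leave a gap.
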